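# Faster Approximation Schemes for Assortment Optimization under an Endogenous Context-Dependent Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study the problem of offering at most $K$ of $n$ products under the Context-MNL model of Bai, El Housni, Rusmevichientong, and Topaloglu, with a context parameter $\alpha\in(-1,0)$. Their approximation scheme takes $n^3/\epsilon^4$ time, up to logarithmic factors. For each fixed $\alpha$ in this range, we give a randomized scheme that finds a $(1-\epsilon)$-optimal assortment with high probability, using $\tilde O(n+\min\{(K/\epsilon)^{4/5},\epsilon^{-5/4}\})$ operations on real numbers. Without the cardinality constraint, $\tilde O(n+1/\epsilon)$ operations suffice. The bound $\tilde O(n+\epsilon^{-5/2})$ holds uniformly over all $K$ and $\alpha\in(-1,0)$. We also show that the problem is NP-hard for every rational $\alpha\in(-1,0)$.

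## 1. Introduction

A retailer who enlarges an assortment also changes how customers judge the products already in it. Bai et al. (2023) capture this effect with the Context-MNL model, which adds a parameter $\alpha>-1$ to the multinomial logit model. They solve the cardinality-constrained assortment problem exactly for $\alpha\ge0$, and they prove that it is NP-hard at $\alpha=-1/2$. For $-1<\alpha<0$, their Theorem 3.5 gives a deterministic fully polynomial-time approximation scheme (FPTAS) with running time
$$O\big((n^3/\epsilon^4)\log(n\bar R)\log(n\bar U)\big).$$
Here $\bar R$ and $\bar U$ are the ratios of the largest to the smallest revenue and preference weight.

That scheme tracks the total weight of an assortment to relative accuracy $\epsilon$, as one would in a knapsack problem. Revenue, however, is a smooth function of total weight. Once its first-order effect is accounted for, a weight error of order $\sqrt\epsilon$ costs only order $\epsilon$ in revenue. Three things make this hard to exploit: the first-order effect is unknown in advance, errors accumulate over many products, and the cardinality constraint allows no error at all.

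### 1.1 Main Contributions

Our algorithms are randomized, and their running times count operations on real numbers.

**A Faster Scheme for Every Cardinality Limit:** For fixed $\alpha\in(-1,0)$, we reduce the running time to $\tilde O(n+\epsilon^{-5/4})$, with no dependence on $\bar R$ or $\bar U$ (Theorem 3.1). If $\alpha$ may approach $-1$, the time is still $\tilde O(n+\epsilon^{-5/2})$ (Corollary 3.2).

**Linear and Sublinear Dependence on the Accuracy:** For fixed $\alpha\in(-1,0)$, the same theorem gives $\tilde O(n+1/\epsilon)$ for the unconstrained problem and $\tilde O(n+(K/\epsilon)^{4/5})$ for the constrained one. For bounded $K$, the latter is sublinear in $1/\epsilon$.

**A Limit on Further Progress:** We extend NP-hardness to every rational $\alpha\in(-1,0)$. Under the strong exponential time hypothesis (SETH), no word-RAM scheme has an exponent of $1/\epsilon$ below $1/2$ (Theorem 5.1). We do not claim that our exponents are optimal.

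### 1.2 Literature Review

The scheme of Bai et al. (2023) follows the approach of Désir et al. (2022), and we know of no later scheme designed for this model. The strongest alternative is to guess the total weight and call a knapsack algorithm for each guess. With a cardinality constraint, one call takes $O(nK^2/\epsilon)$ time (Caprara et al. 2000) or $\tilde O(n+\min\{K,1/\epsilon\}^2/\epsilon^2)$ time (Li and Lee 2020).

Without the constraint, one may use weak knapsack schemes, which slightly exceed the capacity. Chen et al. (2025) obtain $\tilde O(n+\epsilon^{-7/4})$. The reduction of Chen et al. (2026), combined with Jin et al. (2026), lowers the exponent to $3/2+o(1)$. For fixed $\alpha$, our exponents $5/4$ and $1$ are below the exponents $2$ and $3/2$ of a single call to the schemes of Li and Lee and of Chen et al.

We use several known ideas. Random splitting and color coding follow Bringmann (2017), and concentration windows follow Bringmann and Cassis (2023) and Bringmann et al. (2024). Counting modulo a random prime and subtracting false matches is the method of Chi et al. (2022) for bounded monotone convolution; see also Hajiaghayi et al. (2026). Our functions are not monotone and have a quadratic range of values, so we combine that method with a decomposition by slope. We also use piecewise linear approximation of convex functions (Rote 1992), an argument of Brøndsted and Rockafellar (1965), witness sampling (Seidel 1995), and random pairing along an ordering with few crossings (Chazelle and Welzl 1989, Matoušek et al. 1993).

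**Organization:** Section 2 recalls the model. Section 3 states the main theorem and reduces it to a quadratic problem, which Section 4 solves. Section 5 gives the lower bound, and Section 6 concludes. Two technical lemmas are proved in the appendices.

## 2. Model

Product $i\in\{1,\dots,n\}$ has revenue $r_i>0$ and preference weight $u_i=e^{\mu_i}$. Fix $\alpha\in(-1,0)$ and let $\theta=1/(1+\alpha)>1$. Let $g:[0,\infty)\to[1,\infty)$ be the inverse of $f(x)=x-x^{1-\theta}$. Write $U(S)=\sum_{i\in S}u_i$ and $P(S)=\sum_{i\in S}r_iu_i$. By Theorem 2.3 of Bai et al. (2023), the assortment problem is
$$Z^*=\max_{|S|\le K}\mathsf{Rev}(S),\qquad \mathsf{Rev}(S)=\frac{P(S)}{g(U(S))}.$$

The input consists of the numbers $r_i$ and $u_i$. We charge unit time for arithmetic, comparisons, floors of polynomially bounded numbers, and uniform random draws. We also charge unit time for evaluating $g$, which is needed only to compare the final candidates.

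**Lemma 2.1 (Smoothness)** *For all $y,z\ge0$, we have $0<g'(y)<1$, $g''(y)>0$, $\max\{1,y\}\le g(y)\le1+y$, and*
$$g(y)\le g(z)+g'(z)(y-z)+\frac{2\theta\,(y-z)^2}{\max\{1,z\}}.$$

*Proof:* With $s=(\theta-1)g^{-\theta}$, differentiation gives $g'=1/(1+s)$ and $g''=\theta s/(g(1+s)^3)\le\theta/g$. The bounds on $g$ follow from $g(0)=1$, $g'<1$, and $f(x)\le x$.

If $z\le2$ or $y\ge z/2$, then $g''\le2\theta/\max\{1,z\}$ between $y$ and $z$, and Taylor's theorem applies. Otherwise, $g(y)-g(z)-g'(z)(y-z)\le z-y\le2(z-y)^2/z$. ■

The next lemma removes the dependence on the range of the weights.

**Lemma 2.2 (Bounded Total Weight)** *Let $\delta\in(0,1/2)$. Either a single product earns at least $(1-2\delta)Z^*$, or some feasible $\hat S$ has $\mathsf{Rev}(\hat S)\ge(1-\delta)Z^*$ and $U(\hat S)\le2/\delta^2$.*

*Proof:* Let $S^*$ be optimal. We may assume $U(S^*)>1/\delta$. Sort $S^*$ by decreasing revenue, and let $\hat S$ be the shortest prefix with $U(\hat S)\ge1/\delta$. Then $P(\hat S)/U(\hat S)\ge P(S^*)/U(S^*)\ge Z^*$ and $g(U(\hat S))\le(1+\delta)U(\hat S)$. Hence $\mathsf{Rev}(\hat S)\ge(1-\delta)Z^*$.

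Suppose $U(\hat S)>2/\delta^2$, and let $j$ be the last product of the prefix. Since $P(\hat S\setminus\{j\})\le Z^*(1+1/\delta)\le2Z^*/\delta$, we get $\mathsf{Rev}(\hat S)\le\delta Z^*+\mathsf{Rev}(\{j\})$. ■

## 3. Assortment Optimization

Let $E=\theta/\epsilon$. The notation $\tilde O$ hides polylogarithmic factors in $n$ and $E$. High probability means probability at least $1-(2nE)^{-c}$, for any chosen constant $c$.

**Theorem 3.1 (Faster FPTAS)** *For $\alpha\in(-1,0)$ and $\epsilon\in(0,1)$, a randomized algorithm returns an assortment of at most $K$ products whose revenue is at least $(1-\epsilon)Z^*$ with high probability. Its running time is*
$$\tilde O\big(n+\min\{(KE)^{4/5},\,E^{5/4}\}\big).$$
*When $K=n$, the running time can also be made $\tilde O(n+E)$.*

For fixed $\alpha$, we have $E=O(1/\epsilon)$. As $\alpha$ approaches $-1$, the function $g$ develops a kink, but the effect on the running time is limited.

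**Corollary 3.2 (Uniform Bound)** *In the running times of Theorem 3.1, $E$ may be replaced by $\min\{\theta/\epsilon,\epsilon^{-2}\}$. In particular, $\tilde O(n+\epsilon^{-5/2})$ time suffices for all $K$ and $\alpha\in(-1,0)$.*

*Proof:* Let $\gamma=\epsilon/4$ and $\theta_0=1+(2/\gamma)\ln(1/\gamma)$. If $\theta\ge\theta_0$ and $x\ge1$, then
$$f((1+\gamma)x)\ge x+\gamma-(1+\gamma)^{1-\theta_0}\ge x.$$
Thus $\max\{1,y\}\le g(y)\le(1+\gamma)\max\{1,y\}$ for all $\theta\ge\theta_0$. Replacing such a $\theta$ by $\theta_0$ changes each revenue by a factor of at most $1+\gamma$. Apply the theorem with $\theta_0$ and accuracy $\epsilon/2$. ■

We prove Theorem 3.1 through a problem with a quadratic penalty. Given weights $w_i$ and profits $p_i$, write $w(S)$ and $p(S)$ for their sums over $S$, and let
$$\Phi_\xi(S)=p(S)-\tfrac12\,(w(S)-\xi)^2 .$$

**Proposition 3.3 (Quadratic Problem)** *Let $N\ge16$ be a power of four. Suppose that $0<w_i\le N$, $p_i\ge0$, and*
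$$p(S)\le N(N+w(S))\qquad\text{whenever }|S|\le K.\tag{1}$$
*A randomized algorithm outputs $\tilde O(N)$ sets of size at most $K$ with the following property. For each fixed $\xi\in[-N,N]$, with probability at least $1/2$, one of them is within $10$ of $\max_{|S|\le K}\Phi_\xi(S)$. The time is $\tilde O(n+\min\{(KN^2)^{4/5},N^{5/2}\})$, or $\tilde O(n+N^2)$ if $K\ge n$. Each set comes with its totals and can be reconstructed within the same time.*

In this proposition and its proof, $\tilde O$ and high probability refer to $n$ and $N$.

**FPTAS for $-1<\alpha<0$**

INITIALIZATION: Set $\delta=\epsilon/100$. Let $N$ be the least power of four with $N^2\ge16\theta/\delta$, and let $Z_1=\max_i\mathsf{Rev}(\{i\})$.

DESCRIPTION: Consider each $Z\in\{Z_1,2Z_1,4Z_1,\dots\}$ up to $2nZ_1$ and each $Y\in\{1,2,4,\dots\}$ up to $4/\delta^2$. Discard the products with $u_i>Y$, and set
$$w_i=Nu_i/Y,\qquad p_i=r_iu_i/(\delta ZY).$$
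Run the algorithm of Proposition 3.3 independently $O(\log nN)$ times, stopping any run that exceeds its time bound.

OUTPUT: Return the set of highest revenue among the singletons and all sets produced.

*Proof of Theorem 3.1:* The running time follows from $N^2=\Theta(E)$. For the guarantee, we may assume that the set $\hat S$ of Lemma 2.2 exists. Write $t=\mathsf{Rev}(\hat S)$ and $z=U(\hat S)$. Since $g$ is increasing, $Z_1\le Z^*\le nZ_1$. Some pair $(Z,Y)$ therefore satisfies
$$Z^*\le Z\le2Z^*\qquad\text{and}\qquad Y/2\le\max\{1,z\}\le Y.$$
For this pair, no product of $\hat S$ is discarded. Condition (1) holds because every feasible $S$ has
$$p(S)\le\frac{1+U(S)}{\delta Y}\le N^2\Big(1+\frac{w(S)}N\Big).$$

Let $\lambda=t\,g'(z)/(\delta ZN)\in[0,N]$ and $\xi=w(\hat S)-\lambda\in[-N,N]$. With high probability, some run produces a set $S$ with $\Phi_\xi(S)\ge\Phi_\xi(\hat S)-10$. Put $d=w(S)-w(\hat S)$. Lemma 2.1 and $4\theta/(\delta N^2)\le1/4$ give
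$$\frac{(\mathsf{Rev}(S)-t)\,g(U(S))}{\delta ZY}\ \ge\ p(S)-p(\hat S)-\lambda d-\frac{d^2}4\ =\ \Phi_\xi(S)-\Phi_\xi(\hat S)+\frac{d^2}4\ \ge\ \frac{d^2}4-10.\tag{2}$$

We claim that $g(U(S))\ge Y/4$. If not, the left side of (2) is at most $1/4$, because $\mathsf{Rev}(S)-t\le\delta Z$. Then $|d|\le7$, and $N\ge40$ gives $|U(S)-z|\le Y/4$. This implies $g(U(S))\ge\max\{1,z\}-Y/4\ge Y/4$, a contradiction.

Now (2) yields $\mathsf{Rev}(S)\ge t-40\delta Z\ge(1-81\delta)Z^*\ge(1-\epsilon)Z^*$. ■

## 4. Solving the Quadratic Problem

We split the products along a random binary tree and merge short lists of partial assortments from the leaves upward.

Assume $K\le n$. In the constrained case, add $K$ dummy products of zero weight and profit, and require $|S|=K$. In both cases, add an independent uniform draw from $[0,1/K]$ to each profit. This costs at most one unit of the allowed error. From now on, $\Phi^*_\xi$ denotes the optimum of the perturbed problem.

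We have $\Phi^*_\xi\ge-N^2/2$. By (1), a feasible set of weight $w\ge5N$ has value at most $N^2+Nw+1-(w-N)^2/2\le1-2N^2$. Hence, for feasible $S$ and $|\xi|\le N$,
$$\Phi_\xi(S)\ge\Phi^*_\xi-7\quad\Longrightarrow\quad w(S)\le5N.\tag{3}$$

### 4.1 Merging Lists

A *state* $s=(k,w,p)$ records the count, weight, and profit of a set, with pointers from which the set can be recovered. A *list* $A$ is a collection of states, and its *row* $k$ consists of those with count $k$. Let $F_A(k,\xi)$ be the maximum of $\Phi_\xi$ over row $k$, or $-\infty$ if the row is empty. For lists on disjoint products, $A+B$ denotes the list of all pairwise sums.

We say that $C$ *approximates $A$ with error $e$ and radius $\Lambda$* if $F_C(k,\xi)\ge F_A(k,\xi)-e$ for all $k$ and all $|\xi|\le\Lambda$. A single set is treated as a list with one state.

Approximation obeys a *sum rule*. Suppose that $A'$ and $B'$ approximate $A$ and $B$ with errors $e$ and $e'$ and radius $\Lambda+D$, and that all weights lie in $[0,D]$. Then $A'+B'$ approximates $A+B$ with error $e+e'$ and radius $\Lambda$. Indeed, $\Phi_\xi(a+b)=\Phi_{\xi-w_b}(a)+p_b$, so we can replace the two summands one after the other.

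The following lemma is proved in Appendix A.

**Lemma 4.1 (Fast Merging)** *Let $A$ and $B$ each have counts in a range of $R$ consecutive integers and weights in $[0,D]$. Let $\Lambda\ge D$ and $0<\eta\le1$, with all data and $1/\eta$ polynomially bounded in $nN$. With high probability, we can compute a list $C\subseteq A+B$ that approximates $A+B$ with error $10\eta^2$ and radius $\Lambda$. It has $O(1+\sqrt{\Lambda D}/\eta)$ states per row, and the expected time is*
$$\tilde O\Big(|A|+|B|+(R+RD/\eta)^{8/5}+R^2\big(1+\sqrt{\Lambda D}/\eta\big)\Big).$$

### 4.2 Small Products

Call a product *small* if $w_i\le1$. A near-optimal set has at most $5N$ other products, but it may have far more small ones.

For a set $Q$ of small products, let $\mathsf{Top}_Q(\lambda,j)$ consist of the $j$ members with the largest values $p_i-\lambda w_i$, breaking ties toward smaller weight. We call these the *top sets* of $Q$. The next lemma, proved in Appendix B, shows that the small products can be chosen in a structured way.

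**Lemma 4.2 (Structure of Small Products)**

(a) *In the constrained case, with high probability, we can compute in $\tilde O(n+N^2)$ time an ordering of the small products and $\tilde O(N)$ pairs $(G_a,Q_a)$ of disjoint sets of small products. Each $G_a$ is given as a union of $\tilde O(N)$ intervals of the ordering, and $|Q_a|\le5N$. For each $\xi\in[-N,N]$, there is a feasible set of value at least $\Phi^*_\xi-7$ whose small products consist of some $G_a$ and a top set of $Q_a$.*

(b) *In the unconstrained case, almost surely, there is a set of value at least $\Phi^*_\xi-1/2$ whose small products form a prefix in decreasing order of $p_i/w_i$.*

### 4.3 A Random Tree

Fix an ordering of all products. The root receives every product. A node $v$ at depth $d$ receives a set $I_v$, and we write $q=2^d$.

The node *keeps* the products of $I_v$ with $w_i>N/q$. It groups the rest into consecutive pairs in the ordering and sends one member of each pair to each child, using independent fair coins. An unpaired product goes to a random child. We use three variants.

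- **Variant I** applies when $K\le N^{9/8}$. The tree ends at depth $\lceil\log_2K\rceil$, where nodes keep everything they receive.
- **Variant II** applies to larger $K$. The ordering starts with that of Lemma 4.2(a). Nodes with $q=\sqrt N$ *set aside* their small products instead of passing them down. The tree ends at $q=N$.
- **Variant III** applies to the unconstrained problem. The root sets aside the small products, and the tree ends at $q=N$. Every set is assigned count zero.

For the analysis, fix $\xi$. Let $S^\circ$ be an optimal set in Variant I, and the set from Lemma 4.2 otherwise. It does not depend on the coins, and $w(S^\circ)\le5N$ by (3). Write $S_v=S^\circ\cap I_v$.

**Lemma 4.3 (Balance)** *For some $H=\tilde O(1)$, the following hold at all nodes with high probability.*

(a) *$w(S_v)\le HN/q$, and $v$ keeps at most $H$ products of $S^\circ$.*

(b) *In Variant I, $|S_v|$ is within $H\sqrt{K/q}$ of $K/q$.*

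(c) *In Variant II with $q\le\sqrt N$, $|S_v|$ is within $H\sqrt N$ of $K/q$, and $|Q_a\cap I_v|\le HN/q$ for all $a$.*

*Proof:* Fix numbers $x_i\ge0$ and condition on $I_v$. By Hoeffding's inequality, with high probability each child receives half of the total of $x$ passed down, up to an error of
$$\Big(h\sum_{\text{pairs }\{i,j\}}(x_i-x_j)^2\Big)^{1/2},\qquad h=O(\log nN).\tag{4}$$
Here an unpaired product is paired with a zero.

Suppose that $\sum_ix_i\le5X$, and that every product passed down from level $q$ has $x_i\le X/q$. If a node has total $yX/q$, then (4) gives each child a total $y'X/(2q)$ with $y'\le y+2\sqrt{hy}$. Thus $\sqrt y$ grows by at most $\sqrt h$ per level, and every node has total $\tilde O(X/q)$.

Apply this to three choices of $x$:

- the weights of $S^\circ$, with $X=N$;
- the indicator of $S^\circ$, with $X=K$, in Variant I;
- the indicator of each $Q_a$, with $X=N$, in Variant II.

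This proves the bounds on $w(S_v)$ and $|Q_a\cap I_v|$. It also bounds the number of kept products: they weigh more than $N/q$, except at the leaves of Variant I, where $|S_v|=\tilde O(1)$.

Let $e_v=\big||S_v|-K/q\big|$, and let $b_v$ count the pairs at $v$ with exactly one member in $S^\circ$. If $v$ sets nothing aside, then (4) gives $e_{v'}\le e_v/2+\tilde O(1+\sqrt{b_v})$ for each child $v'$.

In Variant I, $b_v\le|S_v|=\tilde O(K/q)$. In Variant II, $S^\circ$ is a union of $\tilde O(N)$ intervals of the ordering. The pairs have disjoint spans, so $b_v=\tilde O(N)$. Since $e_v=0$ at the root, summing the recursion proves (b) and (c). ■

*Proof of Proposition 3.3:* We build a list at every node, starting from the leaves. All merges at level $q$ use Lemma 4.1 with $\eta=1/(H'\sqrt q)$ and a common radius $\Lambda$. The values $H'=\tilde O(1)$ and $\Lambda=\tilde O(N)$ are chosen below.

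*Kept products.* Color the products kept at $v$ at random with $H^2$ colors. For each color, form the list of its singletons and the empty set, and merge these lists in turn. Take the union of the results over $O(\log nN)$ colorings. With high probability, some coloring gives distinct colors to the kept members of $S^\circ$.

*Products set aside.* In Variant III, list the prefixes of Lemma 4.2(b) that weigh at most $5N$.

In Variant II, at a node with $q=\sqrt N$, list for every $a$ the union of $G_a\cap I_v$ with each top set of $Q_a\cap I_v$. The totals of $G_a\cap I_v$ take $\tilde O(N)$ time by prefix sums. There are $O(1+|Q_a\cap I_v|^2)=\tilde O(N)$ top sets, and a sweep over $\lambda$ lists their totals in $\tilde O(N)$ time. Over all $a$ and $v$, this takes $\tilde O(n+N^{5/2})$ time.

Retain the states with weight at most $H\sqrt N$ and count within $2H\sqrt N$ of $K/q$. The small part of $S_v$ is listed, because a top set of $Q_a$ restricts to a top set of $Q_a\cap I_v$. It is retained by Lemma 4.3, since $S_v$ has at most $H\sqrt N$ other products.

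*The list of a node.* Merge the lists just described with those of the children. Where Lemma 4.3(b) or (c) applies, delete the rows outside the stated range. In the constrained case, output only row $K$ at the root. In the unconstrained case, output the root's list. Either output has $\tilde O(N)$ states.

*Accuracy.* A product kept at level $q$ weighs at most $2N/q$. Summing over the descendants of a node shows that every state formed at level $q$ has weight at most $D=\tilde O(N/q)$.

By the sum rule and induction, the list of $v$ approximates $S_v$. Each merge adds $10\eta^2$ to the error and reduces the radius by $\tilde O(N)$. Every chain of merges has length $\tilde O(1)$, so a suitable $\Lambda=\tilde O(N)$ leaves radius at least $N$ at the root. Level $q$ contributes an error of $q\cdot O(H^2\eta^2)=O(H^2/H'^2)$, so a suitable $H'$ makes the total at most one. Including Lemma 4.2 and the perturbation, the loss is at most $9$.

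*Running time.* We have $D/\eta=\tilde O(N/\sqrt q)$ and $\sqrt{\Lambda D}/\eta=\tilde O(N)$. Apart from reading the initial lists, level $q$ therefore costs
$$\tilde O\big(q\,(RN/\sqrt q)^{8/5}+qR^2N\big).$$
In Variant II with $q>\sqrt N$, all products weigh more than one, so counts are bounded by weights. Up to logarithmic factors, we obtain the following costs.

| Case | $R$ | Cost of level $q$ | Maximum over $q$ |
|---|---|---|---|
| I | $\sqrt{K/q}$ | $(KN^2)^{4/5}q^{-3/5}+KN$ | $(KN^2)^{4/5}$ |
| II, $q\le\sqrt N$ | $\sqrt N$ | $N^{12/5}q^{1/5}+N^2q$ | $N^{5/2}$ |
| II, $q>\sqrt N$ | $N/q$ | $N^{16/5}q^{-7/5}+N^3/q$ | $N^{5/2}$ |
| III | $1$ | $N^{8/5}q^{1/5}+Nq$ | $N^2$ |

Routing and coloring the products adds $\tilde O(n)$. The bounds of Variants I and II cross at $K=N^{9/8}$. They hold in expectation on an event of high probability. By Markov's inequality, stopping at a large constant multiple of the bound leaves a success probability of at least $1/2$. ■

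## 5. A Lower Bound

The following reduction adapts the one that Bai et al. (2023) give for $\alpha=-1/2$.

**Theorem 5.1 (Hardness)** *Fix a rational $\alpha\in(-1,0)$. The unconstrained problem with rational $r_i$ and $u_i$ is NP-hard. Under SETH, it has no word-RAM scheme with running time $\mathrm{poly}(n)\,\epsilon^{-c}$ for a constant $c<1/2$.*

*Proof:* Take a Subset Sum instance with positive integers $a_i$ and target $\tau$. Give product $i$ weight $a_i/\tau$ and revenue $g'(2)$. Add a product $0$ with weight $1$ and revenue $g(2)-g'(2)$.

An assortment without product $0$ earns at most $g'(2)<1$. An assortment with product $0$ and total weight $y$ earns
$$\frac{g(2)+g'(2)(y-2)}{g(y)}.$$
This equals one at $y=2$. Since $g''$ is continuous and positive and $g(y)\le1+y$, it is at most $1-c_\alpha\min\{1,(y-2)^2\}$ for some $c_\alpha>0$.

We have $y=2$ exactly when the chosen integers sum to $\tau$, and $|y-2|\ge1/\tau$ otherwise. Thus accuracy $\epsilon=\Theta(\tau^{-2})$ decides the instance. This remains true after rounding the two revenues to $O(\log\tau)$ bits.

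Abboud et al. (2019) show that SETH rules out time $\tau^{1-\gamma}2^{o(n)}$ for Subset Sum, for every $\gamma>0$. The second claim follows. ■

## 6. Conclusion

For fixed $\alpha\in(-1,0)$, the smoothness of the Context-MNL revenue allows randomized schemes that are faster than the known schemes for the corresponding knapsack problems. A gap remains between our exponents and the lower bound of $1/2$. It is open whether $\tilde O(n+1/\epsilon)$ time is possible for every $K$, and whether our bounds can be attained deterministically.

## Appendix A: Proof of Lemma 4.1

Both appendices use the following identity, valid for every state $s=(k,w,p)$ and every real $\lambda$:
$$\Phi_\xi(s)=(p-\lambda w)+\lambda\xi+\tfrac12\lambda^2-\tfrac12(w-\xi-\lambda)^2.\tag{5}$$

For a nonempty row, $F(k,\xi)+\xi^2/2$ is convex and piecewise linear in $\xi$. The *staircase* of the row is the set of points $(\xi,\omega)$ such that $\omega$ is a subgradient of this function at $\xi$. Each state that is a maximizer somewhere owns a horizontal segment, possibly a single point, with $\omega$ equal to its weight. Vertical segments join the horizontal ones.

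The quantity $\xi+\omega$ measures length along the staircase. For $\ell\in\{1,2,4,\dots\}$, an *$\ell$-arc* is a piece on which $\xi+\omega\in[j\ell,(j+1)\ell]$ for an integer $j$.

The *slope* of a point $\gamma=(\xi,\omega)$ is $\omega-\xi$, and $dF=(\omega-\xi)\,d\xi$ along the staircase. Define
$$h_\lambda(\gamma)=F(k,\xi)-\lambda\xi-\lambda^2/2.$$
If the slopes on an $\ell$-arc are within $O(\ell)$ of $\lambda$, then $h_\lambda$ varies by $O(\ell^2)$ on that arc.

**Lemma A.1 (Pruning)** *In near-linear time, a row with weights in $[0,D]$ can be reduced to at most $1+\sqrt{2\Lambda D}$ states that approximate it with error $1$ and radius $\Lambda$. Each 1-arc of the new staircase meets the segments of at most three states.*

*Proof:* Compute the upper envelope and start at $\xi_0=-\Lambda$. Keep a maximizer $s_j$ at $\xi_j$, and let $\xi_{j+1}$ be the first later point at which $s_j$ falls one unit below the envelope. Stop when there is no such point in $[-\Lambda,\Lambda]$.

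The difference $\Phi_\xi(s_{j+1})-\Phi_\xi(s_j)$ is affine with slope $w_{j+1}-w_j$. It is at most zero at $\xi_j$ and equals one at $\xi_{j+1}$, so $(\xi_{j+1}-\xi_j)(w_{j+1}-w_j)\ge1$. The Cauchy–Schwarz inequality now bounds the number of steps by $\sqrt{2\Lambda D}$.

Each point $(\xi_j,w_j)$ lies on the segment of $s_j$, and consecutive such points are at least two apart along the staircase. This proves the last claim. ■

The main step turns a rough approximation of $A+B$ into a better one.

**Lemma A.2 (Refinement)** *Let $A,B,R,D,\Lambda$ be as in Lemma 4.1. Put $T=R(1+D)$ and $\sigma=R(1+\sqrt{\Lambda D})$. Suppose that $C\subseteq A+B$ approximates $A+B$ with error $40$ and radius $\Lambda+2D$. With high probability, we can find a sublist of $A+B$ with $O(1+\sqrt{\Lambda D})$ states per row that approximates $A+B$ with error $10$ and radius $\Lambda$. The expected time is $\tilde O(|A|+|B|+|C|+R\sigma+T^{8/5})$.*

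*Proof:* Prune $A$ and $B$ with radius $\Lambda+D$ to obtain $\hat A$ and $\hat B$, each with $O(\sigma)$ states. Note that $T\le\sigma$.

**Step 1: Optimal pairs share a slope.** Fix $|\xi|\le\Lambda$ and a nonempty row $k$ of $A+B$. Let $s^*=a^*+b^*=(k,w^*,p^*)$ maximize $\Phi_\xi$ in row $k$ of $\hat A+\hat B$. By the sum rule,
$$\Phi_\xi(s^*)\ge F_{A+B}(k,\xi)-2.\tag{6}$$
The state $a^*$ is a maximizer of its row at $\xi-w_{b^*}$, so its segment has a point of slope $w^*-\xi$. The same holds for $b^*$.

For an integer $\lambda$ with $|\lambda|\le3\Lambda+1$, let $A_\lambda\subseteq\hat A$ and $B_\lambda\subseteq\hat B$ contain the states whose segments have a point with slope in $[\lambda,\lambda+1]$. Then $(a^*,b^*)\in A_\lambda\times B_\lambda$ for $\lambda=\lfloor w^*-\xi\rfloor$.

Consider the at most $4R$ staircases of $\hat A$, $\hat B$, and $C$. Let $V(J)$ be the total length of their vertical parts with slope in $J$, so $V(\mathbb R)\le6T$. Along a staircase, the slope runs from $+\infty$ to $-\infty$ at unit speed, and it increases only on vertical segments. Therefore
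$$\text{the total length with slope in }J\text{ is at most }4R|J|+2V(J).\tag{7}$$
Let $v(\lambda)=V([\lambda-2,\lambda+2])$. Then $\sum_\lambda v(\lambda)=O(T)$. By (7) and Lemma A.1, $|A_\lambda|+|B_\lambda|=O(R+v(\lambda))$.

Call $\lambda$ *crowded* if $v(\lambda)>R+T^{3/5}$, and *sparse* otherwise. We store staircases by their segments. Only $O(\sigma+|C|)$ integers have $v(\lambda)>0$, so we can find the crowded slopes by sorting.

**Step 2: Sparse slopes.** Collect every pair that lies in $A_\lambda\times B_\lambda$ for some sparse $\lambda$. The slopes of a state form an interval. Hence the first sparse slope shared by two states is the first sparse slope of one of them.

It thus suffices to pair each state with the states of the other list at its own first sparse slope. An interval tree reports these states. The number of pairs is
$$O\Big(R\sigma+\sum_{\lambda\text{ sparse}}(R+v(\lambda))\,v(\lambda)\Big)=O(R\sigma+T^{8/5}).$$

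**Step 3: Targets for crowded slopes.** For a crowded $\lambda$, give each state $(k,w,p)$ of $A_\lambda$ or $B_\lambda$ the *code* $(k,\lfloor w\rfloor,\lfloor p-\lambda w\rfloor)$. Keep one state per code in each of the two sets.

Suppose that $\lambda=\lfloor w^*-\xi\rfloor$ is crowded. A pair with the same code sum as $(a^*,b^*)$ differs from it by less than two in both $w$ and $p-\lambda w$. By (5), its value is at least $\Phi_\xi(s^*)-13/2$.

The list $C$ tells us where to look for this code sum. Let $(\xi',\omega')$ be the point of its row-$k$ staircase with $\xi'+\omega'=\xi+w^*$. Put $d=\xi'-\xi=w^*-\omega'$, so $|d|\le2D$. The function $y\mapsto F_C(k,y)-\Phi_y(s^*)$ is convex and has subgradient $-d$ at $\xi'$. By (6), it is at most $2$ at $\xi$. Hence
$$-40\le F_C(k,\xi')-\Phi_{\xi'}(s^*)\le2-d^2 .$$
It follows that $|d|\le6.5$. By (5), $|p^*-\lambda w^*-h_\lambda(\xi',\omega')|\le70$.

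Now take each 1-arc of $C$, in any row $k$, whose starting point $\gamma=(\xi_0,\omega_0)$ has slope within $100$ of $\lambda$. Declare as *targets* all integer triples $(k,y,z)$ with $|y-\omega_0|\le100$ and $|z-h_\lambda(\gamma)|\le100$. The estimates above show that the code sum of $(a^*,b^*)$ is a target. It remains to find, for each target, a pair with that code sum whenever one exists.

**Step 4: Counting modulo a prime.** Define
$$m(\lambda)=\sum_r\frac{V([\lambda-r,\lambda+r])}r,$$
where $r$ ranges over the powers of two in $[2,4T]$. Then $m(\lambda)=O(T)$ and $\sum_\lambda m(\lambda)=\tilde O(T)$. By (7), for every $\ell$, only $O(R+m(\lambda))$ of the $\ell$-arcs have a slope within $O(\ell)$ of $\lambda$.

Group the crowded slopes by the power of two $x$ with $x/2<m(\lambda)\le x$. There are $\tilde O(1)$ groups. Each has $x>(R+T^{3/5})/2$ and contains $L=\tilde O(T/x)$ slopes. Fix a group, set $M=\lceil x/T^{2/5}\rceil=\Theta(x/T^{2/5})$, and draw one uniformly random prime $\pi\in[M,2M]$ for the whole group.

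For each slope of the group, a fast Fourier transform of size $O(TM)$ counts the pairs by their code sums, with the third coordinate taken modulo $\pi$. The group costs $\tilde O(LTM)=\tilde O(T^{8/5})$.

A *collision* consists of a slope, a pair, and a target such that the code sum and the target agree in the first two coordinates and differ by a nonzero multiple of $\pi$ in the third. Step 5 lists all collisions. Subtracting them gives the exact count at every target.

To recover a pair, sample the states of $A_\lambda$ at each of the rates $1,1/2,1/4,\dots$ down to $1/(2|A_\lambda|)$, using $O(\log nN)$ samples per rate. For each sample, compute the count at every target and also the sum of the indices of the states of $A_\lambda$ involved, subtracting collisions from both. Each state of $A_\lambda$ has at most one partner per target. So, for an attainable target, some sample has count one with high probability. The index sum then identifies one state, and its code determines the partner.

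**Step 5: Listing the collisions.** Take $\ell$-arcs of $\hat A$, $\hat B$, and $C$ with starting points $\gamma_i=(\xi_i,\omega_i)$ and starting slopes $\lambda_i$, for $i=1,2,3$. Call the triple *compatible* if

- the first two row indices add up to the third;
- $|\omega_1+\omega_2-\omega_3|\le200\ell$; and
- all three $\lambda_i$ are within $200\ell$ of one slope of the group.

Let $\Delta(\lambda)=h_\lambda(\gamma_1)+h_\lambda(\gamma_2)-h_\lambda(\gamma_3)$. Call a compatible triple *suspicious* if $\Delta(\lambda_1)$ is within $c\ell^2$ of a nonzero multiple of $\pi$, where $c$ is a sufficiently large absolute constant.

A collision at slope $\lambda$ gives three 1-arcs. Two contain points of the states' segments with slope in $[\lambda,\lambda+1]$, and the third generated the target. We claim that, for every $\ell$, the $\ell$-arcs containing them form a suspicious triple.

They are compatible by construction. By (5) and the bound on the variation of $h_\lambda$, the value $\Delta(\lambda)$ is within $O(\ell^2)$ of the difference in the third coordinate. Moreover, for $y$ between $\lambda$ and $\lambda_1$,
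$$\Delta'(y)=(\lambda_1+\lambda_2-\lambda_3-y)-(\omega_1+\omega_2-\omega_3)=O(\ell).$$
Thus $\Delta(\lambda_1)=\Delta(\lambda)+O(\ell^2)$, which proves the claim.

We therefore enumerate all compatible triples at the largest power of two $\ell\le\sqrt M$ and keep the suspicious ones. We then repeatedly halve $\ell$, examine the eight subtriples of each kept triple, and again keep the suspicious ones. At $\ell=1$, each triple yields $O(1)$ possible collisions, which we check directly, removing duplicates.

To bound the work, we count compatible triples. By (7), the first arc has $O(RL+T/\ell)$ choices. Given the first, the second has $O(\min\{x,R+T/\ell\})$ choices. The third has $O(1)$ choices, because its row is known and $\xi_3+\omega_3=2\omega_3-\lambda_3$ is known up to $O(\ell)$. The number of compatible triples is therefore
$$\tilde O\big(RT+(T/\ell)\min\{x,T/\ell\}\big).\tag{8}$$
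We can enumerate them in this time plus $\tilde O(\sigma)$. To do so, intersect each segment of $\hat A$ and $\hat B$ with the admissible slope intervals, and sort the resulting arcs by starting slope.

For a fixed triple, $O(\ell^2)$ nonzero integers lie within $c\ell^2$ of $\Delta(\lambda_1)$. Each is polynomially bounded and so has $\tilde O(1)$ prime divisors. There are $\Omega(M/\log 2M)$ choices of $\pi$, so the triple is suspicious with probability $\tilde O(\ell^2/M)$. At the initial scale, $\ell^2/M=\Theta(1)$.

Multiplying (8) by $\ell^2/M$ and using $\ell\le\sqrt M$, the expected work is
$$\tilde O\big(RT+\min\{T^{7/5}\sqrt M,\ T^2/M\}\big)=\tilde O(R\sigma+T^{8/5}).$$
The last bound uses the first term of the minimum when $M\le T^{2/5}$, and the second otherwise.

Finally, prune the sums of all pairs found, with radius $\Lambda$. The total error is at most $2+13/2+1<10$. ■

*Proof of Lemma 4.1:* Dividing weights and $\xi$ by $\eta$, and profits by $\eta^2$, reduces the claim to $\eta=1$. We construct lists $C_j\subseteq A+B$ with error $10\cdot4^j$ and radius $\Lambda+2jD$.

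For a large enough $J=O(\log nN)$, let $C_J$ contain the most profitable sum of each count. This takes $O(|A|+|B|+R^2)$ time. Its error is at most $(\Lambda+2JD+2D)^2/2\le10\cdot4^J$.

To obtain $C_j$ from $C_{j+1}$, divide weights and $\xi$ by $2^j$ and profits by $4^j$, and apply Lemma A.2. Each of the $J$ steps fits the claimed time bound, and $C_0$ is the required list. ■

## Appendix B: Proof of Lemma 4.2

Two small products of different weights *tie* at $\lambda=(p_i-p_j)/(w_i-w_j)$. Given two distinct pairs, one contains a product that the other does not. Conditional on all other profits, its tie is uniform on an interval of length at least $1/K$.

A union bound shows that, with high probability, all ties are more than $\beta$ apart, where $1/\beta$ is a power of two that is polynomial in $nN$. Likewise, at every multiple $\lambda$ of $\beta$ in $[-7N,7N]$, the values $p_i-\lambda w_i$ are at least $1/\mathrm{poly}(nN)$ apart. Almost surely, all profits are distinct, the ratios $p_i/w_i$ with $w_i>0$ are distinct, and no point $(w_i,p_i)$ lies on a nonvertical line with rational coefficients. We assume these events below. Part (b) needs only the almost sure ones.

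**Lemma B.1 (Top Sets Suffice)** *Let $Q$ be a set of small products, let $L$ be disjoint from $Q$, and let $0\le j\le|Q|$. For each $\xi$, there is $\rho$ such that $W=\mathsf{Top}_Q(\rho,j)$ satisfies $|w(L\cup W)-\xi-\rho|\le1$. Moreover, $\Phi_\xi(L\cup W)\ge\Phi_\xi(L\cup W')-1/2$ for every $W'\subseteq Q$ of size $j$.*

*Proof:* The function $\lambda\mapsto w(L\cup\mathsf{Top}_Q(\lambda,j))-\xi-\lambda$ decreases from $+\infty$ to $-\infty$ with jumps of at most one. This gives $\rho$. The second claim follows from (5) with $\lambda=\rho$, since $W$ maximizes $p-\rho w$ among subsets of size $j$. ■

The same argument applies to the sets $\{i\in Q:p_i>\lambda w_i\}$, which maximize $p-\lambda w$ among all subsets. Taking $Q$ to be all small products and $L$ to be the other products of an optimal set proves Lemma 4.2(b).

Below, $\mathsf{Top}$ without a subscript refers to the set of all small products.

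**Lemma B.2 (Computing Many Top Sets)** *Take $m=\tilde O(N)$ pairs $(\lambda,j)$, where each $\lambda$ is a multiple of $\beta$ in $[-7N,7N]$. In $\tilde O(n+m^2)$ time, we can order the small products so that each $\mathsf{Top}(\lambda,j)$ is a union of $O(m)$ intervals, and compute these intervals and their total weights.*

*Proof:* First take any $m$ nonvertical rational lines. Their arrangement can be built, and all points $(w_i,p_i)$ located in it, in $\tilde O(n+m^2)$ time (de Berg et al. 2008). Traverse the cells by depth-first search, and order the points by the first visit to their cells.

Each line consists of at most $m$ edges, and the traversal crosses each edge at most twice. Hence the points above any one line form $O(m)$ intervals, which we record during the traversal. Prefix sums give their number and weight.

Each required top set consists of the points above a line $p=\lambda w+\nu$. We find all the intercepts $\nu$ by simultaneous bisection, using the preceding procedure in each round. The separation of the values makes $O(\log nN)$ rounds sufficient. ■

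*Proof of Lemma 4.2(a):* Let $k^-=\max\{0,K-5N\}$ and $k^+=K$. The dummy products ensure that there are at least $K$ small products. The two functions
$$\varphi^\pm(\lambda)=\min\{10N,\ w(\mathsf{Top}(\lambda,k^\pm))\}$$
are nonincreasing. Start with the grid of integers in $[-7N,7N]$. In each round, bisect every grid interval on which either function drops by more than one.

A round adds at most $20N$ points. An interval of length $\beta$ contains at most one tie, so it is never bisected. The final grid thus has $\tilde O(N)$ points $\lambda_a$. Set
$$G_a=\mathsf{Top}(\lambda_a,k^-),\qquad Q_a=\mathsf{Top}(\lambda_a,k^+)\setminus G_a .$$
We apply Lemma B.2 in every round, and once more to the final grid. This gives the ordering and the claimed running time.

Now fix $\xi$ and an optimal set. Let $L$ consist of its products that are not small. By (3), $k=K-|L|$ lies in $[k^-,k^+]$. Take $\rho$ and $W=\mathsf{Top}(\rho,k)$ from Lemma B.1. By (3) again, $w(L\cup W)\le5N$. Therefore $|\rho|<7N$ and $w(\mathsf{Top}(\rho,k^+))\le10N$.

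Let $\lambda_a$ be the first grid point at or after $\rho$. Then $\lambda_a-\rho\le1$, and each of the two weights $w(\mathsf{Top}(\lambda,k^\pm))$ drops by at most one as $\lambda$ increases from $\rho$ to $\lambda_a$.

During this increase, we maintain a set $W'$ of size $k$, initially $W$, with
$$\mathsf{Top}(\lambda,k^-)\subseteq W'\subseteq\mathsf{Top}(\lambda,k^+).$$
At a tie, one of the two bounding sets may exchange a product $i$ for a lighter product $j$. If this breaks an inclusion, then $i\in W'$ and $j\notin W'$, and we make the same exchange in $W'$.

Such an exchange lowers the weight by $w_i-w_j$ and lowers $p-\rho w$ by $(\lambda-\rho)(w_i-w_j)\le w_i-w_j$. These weight differences sum to at most two. Thus $p-\rho w$ ends within two of its maximum, and $|w(L\cup W')-\xi-\rho|\le3$. By (5),
$$\Phi_\xi(L\cup W')\ge\Phi^*_\xi-2-\tfrac92.$$

At the end, $G_a\subseteq W'\subseteq G_a\cup Q_a$. Apply Lemma B.1 to $L\cup G_a$ and $Q_a$. It replaces $W'\setminus G_a$ by a top set of $Q_a$ of the same size, at a further loss of at most $1/2$. The total loss is at most $7$. ■
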